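# Finding robust Nash equilibria in semi-standard games: a trichotomy between FP, PPAD and PPAD$^{\mathrm{NP}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust game, a player receives only a message about the mixed action of each opponent and maximizes her worst compatible payoff. We classify the complexity of finding an $\varepsilon$-equilibrium, with $\varepsilon$ written in binary, when payoff tables are explicit, opponents are known to randomize independently, and information is semi-standard. The parameters are the number of players and the number of messages per opponent.

The problem is solvable in polynomial time with one message, or with two players and two messages. With at least three players and no bound on the number of messages, it is complete for PPAD$^{\mathrm{NP}}$, the class PPAD with an NP oracle, already at inverse-polynomial accuracy. In every other case it is PPAD-complete. In particular, three-player robust games admit no polynomial reduction to the Nash problem unless NP = coNP. The same classification holds when all players share one payoff function.

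**Keywords:** Robust game; Computing equilibria; Total search problems

## 1. Introduction.

An agent who cannot put a probability on what she does not observe may evaluate a decision by its worst possible consequence. This principle underlies maxmin expected utility (Gilboa and Schmeidler, 1989) and robust optimization. With several agents it leads to robust games (Aghassi and Bertsimas, 2006). Equilibria exist by the usual fixed point arguments, so the main question is whether they are harder to find than Nash equilibria.

For classical games, the number of players has no effect on the complexity of approximation. The Nash problem is PPAD-complete for two players and for any larger fixed number (Daskalakis et al., 2009; Chen et al., 2009).

Perchet (2020) studied robust games in which a player observes a linear image of her opponent's mixed action. In the *semi-standard* case, actions are grouped into cells, one for each message, and only the probabilities of the cells are observed. For two players, he reduced this case to a bi-matrix game, in polynomial time when the kernels of the message mappings have bounded dimension. He also indicated an extension to more players with product uncertainty sets.

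This leaves open whether robust equilibria always reduce to Nash equilibria, and whether coarse information makes them easy to find. We answer both questions negatively, under standard complexity assumptions.

### Main results and organization of the paper.

We consider semi-standard games with $N$ players, product uncertainty and at most $m$ messages per opponent. Finding an $\varepsilon$-equilibrium, with $\varepsilon$ in binary, has the following complexity (Theorem 2).

| | $m=1$ | $m=2$ | fixed $m\ge3$ | unbounded $m$ |
|---|---|---|---|---|
| $N=2$ | FP | FP | PPAD-complete | PPAD-complete |
| fixed $N\ge3$ | FP | PPAD-complete | PPAD-complete | **PPAD$^{\mathrm{NP}}$-complete** |

The last column remains valid for arbitrary linear messages.

The main result is the last entry. The input consists of three payoff tables and three partitions, and contains no circuit or oracle. Yet an equilibrium locates an end of an exponentially long path whose every step may require solving SAT. This holds even if cells contain at most two actions and only one player is affected by the uncertainty. It follows that the problem does not reduce to any problem in TFNP unless NP = coNP. Moreover, a deterministic polynomial algorithm with access to a SAT solver would imply exponential circuit lower bounds for E$^{\mathrm{NP}}$.

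The second result concerns the middle columns. We show that the robust best response to a few messages can reproduce any piecewise linear circuit with exponential accuracy. Three messages therefore make two-player games PPAD-hard. If each player used a fixed prior inside each cell, both payoff matrices would have rank at most three, and the game would be solvable in polynomial time (Lipton et al., 2003).

Section 2 gives the model and Section 3 the polynomial cases. Section 4 recalls the fixed point results that we use and derives the upper bounds. Sections 5 and 6 contain the lower bounds. Appendix A discusses variants, and Appendix B contains the proofs.

### Links with the existing literature.

Earlier upper bounds place approximate robust equilibria in PPAD, in models where the worst case can be computed efficiently. Lanzetti et al. (2025) do so for $N$-player games with optimal transport ambiguity sets, and Gangwani and Sinha (2026) for several coherent risk measures. Papadimitriou et al. (2023) treat general concave games. Our membership proof is of the same kind and we claim no novelty for its method. McMahan et al. (2024) prove PPAD-hardness for robust zero-sum games by embedding an arbitrary bi-matrix game, which does not address a bounded number of messages.

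Independence between two opponents is a known source of NP-hardness, for instance for the minmax value of a three-player game (Borgs et al., 2010). Our result goes further by identifying the exact class of the equilibrium problem. Total search problems above NP were studied by Kleinberg et al. (2021), and relativized subclasses of TFNP by Gajulapalli et al. (2025).

We borrow several tools. Averaging over shifted samples and balancing by generalized matching pennies come from Daskalakis et al. (2009) and Chen et al. (2009). The networks of Section 6 extend the threshold games of Papadimitriou and Peng (2021). Mehta (2014) evaluates a circuit by a linear program whose *constraints* depend on the input. In a semi-standard game the opponents affect only the *objective*. We overcome this with the sawtooth expansion of the square (Yarotsky, 2017; Beach et al., 2022).

## 2. $N$-player finite robust games.

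**Payoff mappings.** Player $i\in[N]$ has a finite action set $\mathcal A_i$, mixed actions $\mathcal X_i=\Delta(\mathcal A_i)$, and a payoff $u_i:\prod_j\mathcal A_j\to[0,1]$. Payoffs are given by full tables of rationals and extended multilinearly. Our constructions use other payoff ranges; an affine rescaling then divides $\varepsilon$ by the length of the range.

**Uncertainty mappings.** For $j\ne i$, player $i$ observes $\mathbf M_{ij}x_j$, where $\mathbf M_{ij}$ is a rational matrix. She cannot distinguish between the elements of the *fiber*
$$[x_j]_i=\{x'_j\in\mathcal X_j\,;\ \mathbf M_{ij}x'_j=\mathbf M_{ij}x_j\}.$$
Following Perchet (2020, Section 6), uncertainty has product form. The uncertainty set and the robust payoff are
$$\Phi_i(x_{-i})=\Big\{\big[u_i(a,x'_{-i})\big]_{a\in\mathcal A_i}\,;\ x'_j\in[x_j]_i\ \ \forall j\neq i\Big\},\qquad f_i(x)=\min_{U\in\Phi_i(x_{-i})}\langle x_i,U\rangle .$$
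The function $f_i$ is concave in $x_i$.

**Semi-standard structures.** A game is *semi-standard* if each $\mathbf M_{ij}x_j$ lists the probabilities of the cells of a partition of $\mathcal A_j$. It has *$m$ messages* if every partition has at most $m$ cells. The partitions are *public* if they do not depend on the observer $i$. All our lower bounds use public partitions, and our upper bounds do not require them.

**Definition 1** *A mixed action $x_i$ is an $\varepsilon$-best response to $x_{-i}$ if $f_i(x)\ge\max_{\xi\in\mathcal X_i}f_i(\xi,x_{-i})-\varepsilon$. A profile is an $\varepsilon$-equilibrium if this holds for all $i$. The problem $\mathrm{RN}(N,m)$ asks for an $\varepsilon$-equilibrium, given a semi-standard game with $N$ players and $m$ messages, and a rational $\varepsilon>0$ in binary. We write $m=\infty$ when the number of messages is unrestricted.*

**Theorem 2** *Fix $N\ge2$ and $m\in\{1,2,\dots,\infty\}$. Then $\mathrm{RN}(N,m)$ is*

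*i) solvable in polynomial time if $m=1$ or $(N,m)=(2,2)$;*

*ii) PPAD$^{\mathrm{NP}}$-complete if $N\ge3$ and $m=\infty$;*

*iii) PPAD-complete otherwise.*

The theorem follows from Propositions 4 and 5, Corollary 8 and Theorem 12. Hardness passes to larger $m$ by inclusion, and to larger $N$ by adding players with a single action.

## 3. A warm-up: the polynomial cases.

We start with the problem faced by a single player.

**Lemma 3** *For arbitrary linear messages, each $f_i$ is $\Lambda$-Lipschitz in the Euclidean norm, with $\log\Lambda$ polynomial in the size of the game. An exact best response to a rational profile can be computed in polynomial time with an NP oracle. No oracle is needed if $N=2$, or if the game is semi-standard with a fixed number of messages.*

With two players and two messages, the fixed point problem is essentially one-dimensional. As in rank-one games (Adsul et al., 2011), it can be solved by bisection. Two successive bisections are used, because the best response of either player may jump.

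**Proposition 4** *$\mathrm{RN}(N,1)$ and $\mathrm{RN}(2,2)$ are solvable in polynomial time. With two players, it suffices that one of them has a semi-standard structure with at most two messages.*

## 4. Quick reminder on PPAD and oracles.

Two circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ define a directed graph, with an edge $v\to v'$ when $v\ne v'$, $S(v)=v'$ and $P(v')=v$. If $0$ has an outgoing edge and no incoming edge, End-of-Line asks for another vertex with exactly one incident edge. Otherwise its answer is $0$. PPAD is the class of search problems that reduce to End-of-Line in polynomial time.

An *oracle gate* is specified by an ordinary circuit $C$. On input $\xi$, it outputs $1$ if and only if no $w$ satisfies $C(\xi,w)=1$. NAND is a special case, so circuits of oracle gates simulate polynomial-time computations with an NP oracle. The class PPAD$^{\mathrm{NP}}$ is defined like PPAD, with oracle gates allowed in $S$ and $P$. Our reductions themselves use no oracle.

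A *linear circuit* with input $s$ computes successively
$$w_t=\max\{0,\ell_t(s,w_1,\dots,w_{t-1})\},\qquad t=1,\dots,T,$$
and outputs an affine function of $(s,w)$. The $\ell_t$ are affine, and all coefficients are rational.

We use three known results.

**(F1)** (Papadimitriou, 1994; Etessami and Yannakakis, 2010.) Let $F:[0,1]^d\to[0,1]^d$ be $\Lambda$-Lipschitz. Finding $w$ with $\|F(w)-w\|\le h$ reduces to End-of-Line. The maps $S$ and $P$ run in time polynomial in $d$, $\log\Lambda$ and $\log(1/h)$, and access $F$ only by evaluating it at rational points. The point $w$ is read directly from the solution.

**(F2)** (Mehta, 2014.) Finding an exact fixed point of a linear circuit $\Gamma:[0,1]^2\to[0,1]^2$ is PPAD-hard.

**(F3)** (Rubinstein, 2015, 2016, building on Hirsch et al., 1989.) To any $S,P$ on $\{0,1\}^n$ one can associate a map $F:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in the sup norm, where $d$ and $\Lambda$ are integers polynomial in $n$. In polynomial time with black-box calls to $S$ and $P$, one can evaluate $F$ to any inverse-polynomial accuracy, and decode a solution of End-of-Line from any rational $q$ with $\|F(q)-q\|_\infty\le1/\Lambda$.

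Since (F1) and (F3) are black-box statements, they apply in the presence of oracle gates. Applying (F1) to an interpolation of best responses gives the upper bounds.

**Proposition 5** *For arbitrary linear messages, finding an $\varepsilon$-equilibrium is in PPAD$^{\mathrm{NP}}$. It is in PPAD if $N=2$, or if the game is semi-standard with a fixed number of messages.*

## 5. Games with a bounded number of messages.

A player who fears the worst action in a cell optimizes a minimum of linear functions. This can force her to respect any system of linear inequalities. The messages she receives then act as parameters in the objective of a linear program. The next lemma shows that such programs can evaluate circuits. We write $\Delta_m=\Delta([m])$.

**Lemma 6** *Let $F:[0,1]^k\to\Delta_m$ be a linear circuit and $\tau\in(0,1)$. In time polynomial in the size of $F$ and $\log(1/\tau)$, one can construct*

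- *inequalities defining a nonempty polytope $Z\subset[0,B]^\nu$,*
- *an affine map $o$ with $o(Z)\subset\Delta_m$,*
- *a function $J(s,z)$, affine in each of its two arguments, and a rational $\eta>0$,*

*such that, for all $s\in[0,1]^k$ and $z\in Z$,*
$$J(s,z)\ge\max_{Z}J(s,\cdot)-\eta\quad\Longrightarrow\quad\|o(z)-F(s)\|_\infty\le\tau .$$

The objective has two scales. At the larger one, an exponentially accurate polyhedral parabola makes the optimizer copy $s$ into her own variables. At the smaller one, she evaluates the circuit on this copy.

**Theorem 7** *Fix $N,m\ge2$. Given linear circuits $F_i:[0,1]^{m(N-1)}\to\Delta_m$ for $i\in[N]$, and $\tau\in(0,1)$ in binary, one can construct in polynomial time a rational $\varepsilon>0$ and a game with public partitions into $m$ cells, with the following property. Let $p_j$ be the cell probabilities of $x_j$. Every $\varepsilon$-best response $x_i$ to $x_{-i}$ satisfies*
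$$\|p_i-F_i(p_{-i})\|_\infty\le\tau .$$

Two players with three messages can exchange a point of the plane. Three players with two messages can do the same, by holding its two coordinates and their mean.

**Corollary 8** *$\mathrm{RN}(2,3)$ and $\mathrm{RN}(3,2)$ are PPAD-hard.*

Theorem 7 also shows that bounding the number of cells cannot replace the bound on the kernels in the construction of Perchet (2020), as is suggested after Corollary 6 there. Take $N=m=2$, $F_1(s)=(s_1,1-s_1)$ and $\tau=2^{-k}$. The game has size polynomial in $k$, but any set containing a best response to every message has at least $2^{k-1}$ elements.

## 6. Three players. The general case.

### 6.1. Networks of worst cases

Against two independent opponents, a worst case is the minimum of a bilinear function. We isolate the resulting fixed point problem.

**Definition 9** *A network on $[n]$ consists of pairwise disjoint, possibly empty, sets $K_v\subset[n]$ and rational polynomials $Q_v(p,y,z)$ in $p,y,z\in\mathbb R^n$, for $v\in[n]$. Each $Q_v$ is affine in $(p,y)$ for fixed $z$, is affine in $z$ for fixed $(p,y)$, and involves $y_k,z_k$ only for $k\in K_v$. The network has weight $W\ge1$ if the absolute values of the coefficients of each $Q_v$ sum to at most $W$. Put*
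$$\varphi_v(p)=\min_{y,z\in[0,1]^n}Q_v(p,y,z).$$
*A $\delta$-solution is a point $p\in[0,1]^n$ such that, for all $v$,*
$$\varphi_v(p)>\delta\ \Rightarrow\ p_v\ge1-\delta,\qquad\quad \varphi_v(p)<-\delta\ \Rightarrow\ p_v\le\delta .$$

A single node can act as an oracle gate, with the witness supplied by the minimization. Its output can feed other nodes, so queries may be adaptive.

**Lemma 10** *Finding a $\delta$-solution of a network is PPAD$^{\mathrm{NP}}$-hard, even when $W$ and $1/\delta$ are polynomial in $n$.*

### 6.2. The associated game

Fix a network of weight $W$ and $\delta\in(0,1)$, and set
$$\kappa=\frac{\delta}{24W^2n^4},\qquad\varepsilon=\frac{\kappa\delta}{16n^2}.$$

**Action sets and cells.** Player 1 chooses $(v,\alpha,l')\in[n]\times\{0,1\}\times[n]$. Player 2 chooses $(k,\pi,b)\in[n]\times\{0,1\}^2$. Player 3 chooses $(l,c)\in[n]\times\{0,1\}$. The cells hide the bits $b$ and $c$, and nothing else.

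**Payoffs.** With $e_k$ the $k$-th unit vector of $\mathbb R^n$,
$$\begin{aligned}
u_1&=\mathbf 1\{v=k\}+\mathbf 1\{l'=l\}+\kappa\,\alpha\,Q_v(n\pi e_k,\ nb\,e_k,\ nc\,e_l),\\
u_2&=-\mathbf 1\{v=k\}+\kappa\,\mathbf 1\{v=k,\ \alpha=\pi\},\\
u_3&=-\mathbf 1\{l'=l\}.
\end{aligned}$$
All payoffs lie in $[-1,3]$.

The terms without $\kappa$ make $v$, $k$ and $l$ almost uniform. Player 2 then holds a point $p$ through her bit $\pi$. Player 1 perceives a premium close to $\kappa\varphi_v(p)$ for choosing $\alpha=1$ at node $v$, and player 2 imitates her choice.

**Lemma 11** *In every $\varepsilon$-equilibrium of this game, the numbers $p_j=\mathbb P(\pi=1\mid k=j)$ are well defined and form a $\delta$-solution of the network.*

Proposition 5 and Lemmas 10 and 11 give the main result.

**Theorem 12** *$\mathrm{RN}(3,\infty)$ is PPAD$^{\mathrm{NP}}$-complete. Hardness holds even if $1/\varepsilon$ is polynomial in the number of actions, the partitions are public, each cell has at most two actions, and the payoffs of players 2 and 3 depend only on the cells played.*

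### 6.3. Consequences

Let $D$ be the largest dimension of the kernel of a message mapping. A semi-standard fiber has at most $2^D$ vertices, so our upper bound also gives a reduction from $\mathrm{RN}(3,\infty)$ to the Nash problem in time $2^{O(D)}$ times a polynomial. This dependence is unlikely to be avoidable.

**Corollary 13** *If $\mathrm{RN}(3,\infty)$ has a polynomial Turing reduction to a problem in TFNP, such as the bi-matrix Nash problem, then NP = coNP. If it has such a reduction running in time $2^{o(D)}$ times a polynomial, then unsatisfiability of circuits of size $s$ can be certified in nondeterministic time $2^{o(s)}$.*

Completeness gives more than NP-hardness. *Range avoidance* asks for a string outside the image of a circuit $C:\{0,1\}^k\to\{0,1\}^{2k}$. It is not known to be solvable in deterministic polynomial time with an NP oracle.

**Corollary 14** *Range avoidance reduces to $\mathrm{RN}(3,\infty)$ in polynomial time. Hence, if $\mathrm{RN}(3,\infty)$ is in FP$^{\mathrm{NP}}$, some language in E$^{\mathrm{NP}}$ requires circuits of size greater than $2^{j/2}$ for all large input lengths $j$.*

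## 7. Conclusion

For semi-standard games with product uncertainty, the numbers of players and messages determine the complexity of high-accuracy equilibrium computation. Three messages suffice to reach the full difficulty of the Nash problem. With unrestricted messages, a third player raises the problem to PPAD$^{\mathrm{NP}}$. Unless NP = coNP, the classical reduction from three players to two therefore has no robust counterpart.

We have not classified exact computation with three or more players, nor constant accuracy with unrestricted messages. Whether PPAD$^{\mathrm{NP}}$ is larger than FP$^{\mathrm{NP}}$ is also open. By Theorem 12, this is now a question about three payoff tables.

## Appendix A. Remarks on the assumptions.

### A.1. Common payoffs

When all players have the same payoff, a largest entry of the table is a Nash equilibrium. Robust equilibria gain nothing from this restriction.

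**Proposition 15** *Theorem 2 remains true for games in which all players have the same payoff function.*

**Proof:** Start from a game with payoffs in $[0,1]$. Give each player an additional binary flag, hidden from the others; the number of cells is unchanged. Let the common payoff be $0$ if no flag is raised, $u_i(a)$ if only player $i$ raises hers, and $1$ if at least two are raised.

This payoff is nondecreasing in every flag, so in the worst case no opponent raises one. Let $x'$ be a profile of the new game, and let $x$ be obtained by forgetting the flags. The new robust payoff of player $i$ is
$$\min_{U\in\Phi_i(x_{-i})}\sum_a x'_i(a,\text{raised})\,U_a\ \le\ f_i(x),$$
with equality if she always raises her flag. Her best response value is thus the same in both games. If $x'$ is an $\varepsilon$-equilibrium, so is $x$. □

### A.2. The role of accuracy

Unlike Theorem 12, Corollary 8 needs $\varepsilon$ to be written in binary.

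**Proposition 16** *For fixed finite $N$ and $m$, $\mathrm{RN}(N,m)$ is solvable in time polynomial in the size of the game and $1/\varepsilon$.*

**Proof:** Write $f_i(x_i,\mu_i)$ in terms of the messages $\mu_i=(\mu_{ij})_{j\ne i}$ received by $i$. It is a minimum, over the choices of one action per cell, of multilinear functions with values in $[0,1]$. Hence it is 1-Lipschitz in each $\mu_{ij}$ for the $\ell_1$ norm.

Let $h=\varepsilon/(4N)$, and enumerate all families $(\mu_{ij})$ with entries in an $\ell_1$-net of radius $h$. For each family, use linear programming to look for $2Nh$-best responses $x_i$ to $\mu_i$ with $\|\mathbf M_{ji}x_i-\mu_{ji}\|_1\le h$ for all $j\ne i$. An exact equilibrium, which exists by Kakutani's theorem, satisfies these conditions for some family. Any profile satisfying them is a $4Nh$-equilibrium. □

## Appendix B. Deferred proofs.

We use Hoffman's bound (Hoffman, 1952). The distance from a point to a nonempty polyhedron $\{Ax\le b\}$ is at most $H$ times its largest constraint violation. The constant $H$ depends only on $A$. For rational $A$, Cramer's rule bounds $\log H$ by a fixed polynomial in the size of $A$.

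### B.1. Proof of Lemma 3

A point of $[\tilde x_j]_i$ violates the constraints of $[x_j]_i$ by at most $\|\mathbf M_{ij}(x_j-\tilde x_j)\|_\infty$. By Hoffman's bound, fibers are Lipschitz in the Hausdorff distance, with a constant of polynomial bit length. The first claim follows because $u_i$ is multilinear and bounded.

A multilinear function attains its minimum over a product of polytopes at a tuple of vertices. Best responses are therefore the solutions of
$$\max\big\{t\,;\ \xi\in\mathcal X_i,\ \ 0\le t\le u_i(\xi,\omega)\ \text{ for every tuple }\omega\text{ of vertices of the fibers}\big\}.$$
Each constraint has polynomial bit length, and finding a violated one is an NP search problem. The equivalence of separation and optimization (Grötschel et al., 1988) yields an exact solution in polynomial time with an NP oracle.

If $N=2$, separation is a linear program over one fiber. In a semi-standard game, a vertex concentrates the mass of each cell on one action. There are then at most $(\prod_j|\mathcal A_j|)^m$ tuples, which is polynomial for fixed $m$. □

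### B.2. Proof of Proposition 4

If $m=1$, then $f_i$ does not depend on $x_{-i}$, and Lemma 3 gives an exact equilibrium. If $N=2$ and player 1 has one message, compute her best response and then that of player 2.

Suppose now that player 1 observes the probability $s=\mu(y)$ of one of two cells, where $y\in\mathcal X_2$. Her robust payoff is 1-Lipschitz in $s$. Let $x(s)$ and $y(x)$ be the best responses returned by the deterministic algorithm of Lemma 3.

The function $g(s)=\mu(y(x(s)))-s$ satisfies $g(0)\ge0\ge g(1)$. Bisection, which needs no continuity, finds $s_0<s_1\le s_0+h$ with $g(s_0)\ge0\ge g(s_1)$. Put
$$x^\lambda=(1-\lambda)x(s_0)+\lambda x(s_1),\qquad s^\lambda=(1-\lambda)s_0+\lambda s_1,\qquad \tilde g(\lambda)=\mu(y(x^\lambda))-s^\lambda .$$
Again $\tilde g(0)\ge0\ge\tilde g(1)$. A second bisection finds $\lambda_0<\lambda_1\le\lambda_0+h$ with $\tilde g(\lambda_0)\ge0\ge\tilde g(\lambda_1)$.

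Choose convex weights that average these last two values to zero. Let $\lambda$ and $y$ be the corresponding averages of $\lambda_0,\lambda_1$ and of $y(x^{\lambda_0}),y(x^{\lambda_1})$. Then $\mu(y)=s^\lambda\in[s_0,s_1]$.

Both $x(s_0)$ and $x(s_1)$ are $2h$-best responses to $y$, so by concavity $x^\lambda$ is one too. Likewise $y$ is a $4\Lambda h$-best response to $x^\lambda$. Taking $\Lambda\ge1$ and $h=\varepsilon/(4\Lambda)$ concludes. □

### B.3. Proof of Proposition 5

View $\mathcal X=\prod_i\mathcal X_i$ as a subset of $[0,1]^d$. The Euclidean projection $\rho$ onto $\mathcal X$ is 1-Lipschitz and computable in polynomial time. Let $\beta(x)$ be the profile of best responses given by Lemma 3.

On a grid of mesh $h$, set $F(v)=\beta(\rho(v))$, and interpolate affinely on the Freudenthal triangulation. The map $F$ takes values in $\mathcal X$ and is $\mathrm{poly}(d)/h$-Lipschitz. One evaluation needs at most $d+1$ calls to $\beta$. By (F1), finding $w$ with $\|F(w)-w\|_2\le h$ is in PPAD$^{\mathrm{NP}}$, and in PPAD when $\beta$ needs no oracle.

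Output $x=\rho(w)$. Every vertex $v$ of the simplex containing $w$ satisfies $\|\rho(v)-x\|_2\le\sqrt d\,h$. Hence $\beta_i(\rho(v))$ is a $2\Lambda\sqrt d\,h$-best response to $x_{-i}$, and by concavity so is $F_i(w)$. Since $\|x-F(w)\|_2\le h$, the profile $x$ is a $3\Lambda\sqrt d\,h$-equilibrium. A mesh of polynomial bit length makes this at most $\varepsilon$. □

### B.4. Proof of Lemma 6

Let $w^*(s)$ be the true gate values on input $s$. Choose $B\ge1$, of polynomial bit length, that bounds these values on $[0,1]^k$, the Lipschitz constant of $F$ in the sup norm, and the sum of the absolute coefficients of each $\ell_t$ and of each output.

**The program.** The variables are $z=(\sigma,g,w)$, with $\sigma\in[0,1]^k$, $g\in[0,1]^{k\times K}$ and $w\in[0,B]^T$. Let $o(z)$ be the output map of the circuit applied to $(\sigma,w)$. With $g_{j,0}=\sigma_j$, the constraints are
$$g_{j,t}\le2g_{j,t-1},\qquad g_{j,t}\le2(1-g_{j,t-1}),\qquad w_t\ge\ell_t(\sigma,w_1,\dots,w_{t-1}),\qquad o(z)\in\Delta_m .$$
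For every $\sigma$, the choice $w=w^*(\sigma)$ is feasible. With $\theta=1/(5B)$ and $\kappa>0$, define
$$J(s,z)=\sum_{j=1}^k\Big[(2s_j-1)\sigma_j+\sum_{t=1}^K4^{-t}g_{j,t}\Big]-\kappa\sum_{t=1}^T\theta^tw_t .$$
Let $z$ be within $\eta$ of the maximum.

**The variable $\sigma$ copies $s$.** Put $q(a)=a(1-a)$ and $a'=2\min\{a,1-a\}$. Then $4q(a)=a'+q(a')$, and $a\mapsto a+q(a)$ is increasing on $[0,1]$. The constraints thus give $4q(g_{j,t-1})\ge g_{j,t}+q(g_{j,t})$. Telescoping,
$$\sum_{t=1}^K4^{-t}g_{j,t}+4^{-K}q(g_{j,K})\le\sigma_j(1-\sigma_j),$$
with equality when $g_{j,t}=2\min\{g_{j,t-1},1-g_{j,t-1}\}$ for all $t$.

It follows that $J(s,z)\le\|s\|_2^2-\|\sigma-s\|_2^2$. On the other hand, take $\sigma=s$, the equality case for $g$, and $w=w^*(s)$. As $\sum_t\theta^tB\le1$, this gives $\max_ZJ(s,\cdot)\ge\|s\|_2^2-k4^{-K}-\kappa$. Therefore
$$\|\sigma-s\|_2^2\le k4^{-K}+\kappa+\eta.\tag{1}$$

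**The variable $w$ evaluates the circuit.** Put $e=w-w^*(\sigma)$. The constraints imply $e_t\ge-B\sum_{r<t}|e_r|$, hence $e_t\ge|e_t|-2B\sum_{r<t}|e_r|$. Summing,
$$\sum_t\theta^te_t\ \ge\ \Big(1-\frac{2B\theta}{1-\theta}\Big)\sum_t\theta^t|e_t|\ \ge\ \frac{\theta^T}{2}\|e\|_\infty .$$
Replacing $w$ by $w^*(\sigma)$ increases $J$ by $\kappa\sum_t\theta^te_t$, which is at most $\eta$. So
$$\|e\|_\infty\le\frac{2\eta}{\kappa\theta^T}.\tag{2}$$

Choose $K$ and $\kappa$, and then $\eta$, so that each term on the right of (1) is at most $\tau^2/(12B^2)$ and the right side of (2) is at most $\tau/(2B)$. Then $K$ and the bit lengths of $\kappa,\eta$ are polynomial, and
$$\|o(z)-F(s)\|_\infty\le B\|e\|_\infty+B\|\sigma-s\|_\infty\le\tau.\qquad\square$$

### B.5. Proof of Theorem 7

Apply Lemma 6 to each $F_i$ with accuracy $\tau/2$, and index the resulting objects by $i$.

Every player has the action set $[m]\times[n]$, with cells $\{c\}\times[n]$, where $n>\max_i\nu_i$. For a mixed action $\xi$, let $p(\xi)$ be its first marginal and put
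$$z_i(\xi)=\big(\nu_iB_i\,\xi([m]\times\{r\})\big)_{r\le\nu_i},\qquad \mathcal K_i=\{\xi\,;\ z_i(\xi)\in Z_i,\ p(\xi)=o_i(z_i(\xi))\}.$$
The two marginals of $\xi$ can be chosen freely, so $z_i(\mathcal K_i)=Z_i$.

Inside the simplex, $\mathcal K_i$ is defined by affine inequalities whose number does not depend on $n$. Take $n$ larger than this number. Write them as $h_{i,r}(\xi)\ge0$ for $r\in[n]$, completing the list with zero functions.

At the pure profile $a_j=(c_j,r_j)$, $j\in[N]$, define
$$u_i(a)=J_i\big((e_{c_j})_{j\ne i},\,z_i(a_i)\big)+A\,h_{i,r_{i+1}}(a_i).$$
Here player indices are cyclic, $a_i$ is identified with a Dirac mass, and $A>0$ is chosen below. Within the fibers, the expectation of the first term is constant, whereas the law of $r_{i+1}$ is arbitrary. Hence
$$f_i(\xi,x_{-i})=J_i(p_{-i},z_i(\xi))-A\,V_i(\xi),\qquad V_i(\xi)=-\min_rh_{i,r}(\xi)\ge0 .$$
In particular, the best response value is at least $\max_{Z_i}J_i(p_{-i},\cdot)$.

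Hoffman's bound gives $\hat\xi\in\mathcal K_i$ with $\|\xi-\hat\xi\|_1\le HV_i(\xi)$. Let $\Lambda'$ bound the $\ell_1$ Lipschitz constants of $\xi\mapsto J_i(s,z_i(\xi))$ for all $i$ and $s$. Set $A=(\Lambda'+1)H$, which has polynomial bit length. Then
$$f_i(\xi,x_{-i})\le J_i(p_{-i},z_i(\hat\xi))-\|\xi-\hat\xi\|_1 .$$
If $\xi$ is an $\varepsilon$-best response, it follows that $\|\xi-\hat\xi\|_1\le\varepsilon$ and that $z_i(\hat\xi)$ maximizes $J_i(p_{-i},\cdot)$ on $Z_i$ up to $\varepsilon$. With $\varepsilon=\min\{\tau/2,\eta_1,\dots,\eta_N\}$, Lemma 6 gives $\|p(\xi)-F_i(p_{-i})\|_\infty\le\tau$. □

### B.6. Proof of Corollary 8

Let $\Gamma$ be as in (F2). It suffices to find $q$ with $\|\Gamma(q)-q\|_\infty$ exponentially small. Indeed, fixing the active branch of each gate at $q$ defines a polytope on which $\Gamma$ is affine. Minimizing $\|\Gamma(q')-q'\|_\infty$ over it is a linear program whose size is polynomial in that of $\Gamma$, independently of $q$. Its value is either zero or at least $2^{-\mathrm{poly}}$. For a small enough residual, solving it gives an exact fixed point.

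*Two players, three messages.* Define $\iota(q)=(q_1/2,\,q_2/2,\,1-(q_1+q_2)/2)$ and its left inverse $\chi(s)=(\min\{1,2s_1\},\min\{1,2s_2\})$. Apply Theorem 7 to $F_1=\iota\circ\Gamma\circ\chi$ and $F_2=\iota\circ\chi$. In an $\varepsilon$-equilibrium, put $q=\chi(p_2)$. Both $q$ and $\Gamma(q)$ are within $2\tau$ of $\chi(p_1)$, so the residual is at most $4\tau$.

*Three players, two messages.* Identify $\Delta_2$ with $[0,1]$ through the first coordinate, and let $\operatorname{clip}$ be the truncation to $[0,1]$. Take
$$F_1=\Gamma_1\big(\operatorname{clip}(2p_3-p_2),\,p_2\big),\qquad F_2=\Gamma_2\big(p_1,\,\operatorname{clip}(2p_3-p_1)\big),\qquad F_3=\frac{p_1+p_2}{2}.$$
In an $\varepsilon$-equilibrium, the arguments of $\Gamma_1$ and $\Gamma_2$ are within $2\tau$ of $q=(p_1,p_2)$. The residual is at most $(1+2\operatorname{Lip}\Gamma)\tau$.

In both cases a value of $\tau$ of polynomial bit length suffices. □

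### B.7. Proof of Lemma 10

Each node receives its own variables $y_k,z_k$. At the end we add idle nodes, with $Q_v=0$, until $[n]$ contains enough indices for them.

**Simulating an oracle gate.** Write its circuit $C(\xi,w)$ with NAND gates, and introduce $y_k,z_k$ for every wire $k$, inputs included. For a NAND gate with input wires $a,b$ and output wire $c$, consider the following form of the penalty of Rosenberg (1975):
$$y_az_b-2(y_a+y_b)(1-z_c)+3(1-z_c).$$
For Boolean $y=z$ it is a nonnegative integer, and it vanishes exactly when the gate is computed correctly. Let $E(y,z)$ be the sum of these penalties and of $1-z_{\mathrm{out}}$. Let $W_0$ be one plus the sum of the absolute coefficients of $E$. Put $\operatorname{neq}(a,b)=a+b-2ab$.

If the input wire $k$ of $\xi$ is fed by node $v(k)$, define
$$Q_v=E(y,z)+W_0\sum_{\text{wires }k}\operatorname{neq}(y_k,z_k)+\sum_{\text{wires }k\text{ of }\xi}\operatorname{neq}(p_{v(k)},z_k)-\frac12 .$$
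This has the form required by Definition 9, and its minimum over $(y,z)$ is attained at a Boolean point. At Boolean points, $Q_v+\frac12$ is a nonnegative integer. It vanishes exactly when $y=z$ is an accepting computation of $C$ on $\xi=(p_{v(k)})_k$ and some witness.

On Boolean inputs, therefore, $\varphi_v=-\frac12$ if the oracle gate outputs $0$, and $\varphi_v\ge\frac12$ if it outputs $1$. Moreover $\varphi_v$ is $W$-Lipschitz in the sup norm. Assume $(W+1)\delta<\frac12$. In a $\delta$-solution, if the inputs of the node are within $\delta$ of bits, then $p_v$ is within $\delta$ of the correct output. By induction, the same holds for any circuit of oracle gates.

**The network.** Take an instance of End-of-Line with oracle gates, and let $F,d,\Lambda$ be given by (F3). Set $R=3d\Lambda$ and $L=6\Lambda(\Lambda+1)$. Nodes $1,\dots,d$ represent a point $\hat p=(p_1,\dots,p_d)$. For each $r\in[R]$, build a *copy* made of two parts.

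1. For $i\in[d]$ and $0\le j<L$, a comparison node with $Q=p_i-\frac{jR+r}{LR}$.
2. A circuit of oracle gates that reads the comparison nodes. It computes $q\in[0,1]^d$, where $Lq_i$ is the number of ones among the comparisons of $p_i$. For each $i$, it outputs $L$ bits whose mean is within $1/L$ of $F_i(q)$. It also outputs the result of the decoder of (F3) on $q$.

Let $A_i(p)$ be the mean of the $RL$ output nodes for coordinate $i$ in all copies. Set $Q_i=A_i(p)-p_i$ for $i\in[d]$.

The size and the weight $W$ of this network are polynomial and do not depend on $\delta$. Choose an inverse-polynomial $\delta$ with $(W+1)\delta<\frac12$ and $2LR\delta<1$.

**Decoding a solution.** Let $p$ be a $\delta$-solution. If $A_i(p)-p_i>\delta$, then $p_i\ge1-\delta$ and so $A_i(p)>1$, which is impossible. The opposite inequality is excluded in the same way. Thus $|A_i(p)-p_i|\le\delta$.

Call a copy *good* if no coordinate of $\hat p$ is within $\delta$ of one of its thresholds. Thresholds with different indices $(j,r)$ are at least $1/(LR)>2\delta$ apart. Each coordinate thus spoils at most one copy, and at least $R-d>0$ copies are good.

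In a good copy, the comparison nodes are within $\delta$ of the correct bits. The circuit is then evaluated correctly up to $\delta$, at a point $q$ with $\|q-\hat p\|_\infty\le1/L$. Averaging over all copies,
$$|A_i(p)-F_i(\hat p)|\le\frac dR+\delta+\frac{\Lambda+1}{L}.$$
The point $q$ of any good copy therefore satisfies
$$\|F(q)-q\|_\infty\le\frac dR+2\delta+\frac{2(\Lambda+1)}{L}\le\frac1\Lambda .$$
A good copy can be identified from $\hat p$. Rounding its decoder outputs gives a solution of End-of-Line, without any oracle call. □

### B.8. Proof of Lemma 11

Fix an $\varepsilon$-equilibrium. Let $\sigma,\lambda,\mu,\mu'$ be the laws of $v,k,l,l'$, and put $\bar p_j=\mathbb P(k=j,\pi=1)$. The payoffs of players 2 and 3 do not involve hidden bits, so $f_2=u_2$ and $f_3=u_3$.

**Step 1: the robust payoff of player 1.** On the fibers, $\lambda$, $\mu$ and $\bar p$ are constant. The vectors
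$$\bar y_j=\mathbb P(k=j,b=1),\qquad\bar z_j=\mathbb P(l=j,c=1)$$
range over the full boxes $\prod_j[0,\lambda_j]$ and $\prod_j[0,\mu_j]$.

The opponents are independent, and $Q_v$ is affine in the arguments supplied by each of them. Its expectation is therefore $Q_v(n\bar p,n\bar y,n\bar z)$. Let $\psi_v$ be the minimum of this quantity over the boxes. The sets $K_v$ are disjoint, so a single pair $(\bar y,\bar z)$ attains all these minima.

Consequently $f_1$ is linear in the mixed action of player 1, and the action $(v,\alpha,l')$ has value
$$\lambda_v+\mu_{l'}+\kappa\alpha\psi_v,\qquad\text{where }|\psi_v|\le Wn^2 .$$

**Step 2: the indices are almost uniform.** Player 1 can keep $l'$, set $\alpha=0$, and choose $v$ maximizing $\lambda_v$. Player 2 can choose $k$ minimizing $\sigma_k$. Neither gains more than $\varepsilon$, so
$$\max_j\lambda_j\le\langle\sigma,\lambda\rangle+\kappa Wn^2+\varepsilon,\qquad\langle\sigma,\lambda\rangle\le\min_j\sigma_j+\kappa+\varepsilon .$$
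With $\gamma=4\kappa Wn^2$, this gives $\max_j\lambda_j\le\min_j\sigma_j+\gamma$. Since $\min_j\sigma_j\le1/n\le\max_j\lambda_j$, we have $\sigma_j\ge1/n-\gamma$ and $\lambda_j\le1/n+\gamma$ for all $j$.

Player 1 can also change $l'$ alone, and player 3 can play uniformly. Hence
$$\max_j\mu_j\le\langle\mu',\mu\rangle+\varepsilon\le1/n+2\varepsilon\le1/n+\gamma .$$
Put $\zeta=n^2\gamma=\delta/(6W)$. As $\lambda$ and $\mu$ sum to one,
$$|n\lambda_j-1|\le\zeta,\qquad|n\mu_j-1|\le\zeta,\qquad\sigma_j,\lambda_j\ge\frac1{2n}.\tag{3}$$
In particular $p_j=\bar p_j/\lambda_j$ is well defined.

**Step 3: the premium approximates $\varphi_v$.** Write $\bar y_j=\lambda_jy_j$ and $\bar z_j=\mu_jz_j$, with $y,z\in[0,1]^n$. By (3), passing from $Q_v(p,y,z)$ to $Q_v(n\bar p,n\bar y,n\bar z)$ multiplies each monomial by at most two factors in $[1-\zeta,1+\zeta]$. Taking minima,
$$|\psi_v-\varphi_v(p)|\le3\zeta W=\delta/2 .$$

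**Step 4: the constraints of the network.** Let $\omega_{j,a}=\mathbb P(v=j,\alpha=a)$, and suppose $\varphi_j(p)>\delta$. Then $\psi_j>\delta/2$. By setting $\alpha=1$ whenever $v=j$, player 1 gains at least $\kappa\delta\,\omega_{j,0}/2$. This gain is at most $\varepsilon$, so $\omega_{j,0}\le1/(8n)$. By (3),
$$\omega_{j,1}-\omega_{j,0}=\sigma_j-2\omega_{j,0}\ge\frac1{4n}.$$
By setting $\pi=1$ whenever $k=j$, player 2 gains
$$\kappa\lambda_j(1-p_j)(\omega_{j,1}-\omega_{j,0})\ge\frac{\kappa(1-p_j)}{8n^2}.$$
This is also at most $\varepsilon$, so $p_j\ge1-\delta$.

If $\varphi_j(p)<-\delta$, the same argument with the bits $0$ and $1$ exchanged gives $p_j\le\delta$. □

### B.9. Proof of Corollary 13

Given a circuit $C(w)$ of size $s$, use the single oracle gate of B.7 with no input $\xi$. The network has $n=O(s)$, and the associated game has $D=2n$. By Lemma 11, every $\varepsilon$-equilibrium reveals whether $C$ is satisfiable.

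A nondeterministic machine runs the assumed reduction, guessing and verifying the answer to each TFNP query. Valid answers always exist, and every run with valid answers returns an $\varepsilon$-equilibrium. The machine accepts if this equilibrium indicates unsatisfiability. Its running time is polynomial in the first case and $2^{o(s)}$ in the second. □

### B.10. Proof of Corollary 14

Membership of range avoidance in PPAD$^{\mathrm{NP}}$ follows from Gajulapalli et al. (2025). We include a short argument, based on the tree construction of Korten (2021) and Li (2024).

Identify $\{0,1\}^{2k}$ with the integers in $[0,4^k)$, and label dyadic intervals as follows. The label of $\{t\}$ is the lexicographically first preimage of $t$ under $C$. The label of a longer interval is the first preimage of the concatenated labels of its halves. A label is undefined if a required label or preimage does not exist.

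Repeated application of $C$ unfolds a claimed label into claimed labels for all subintervals. The claim is false exactly when some unfolded label is not the first preimage of its own image, or the label of some $\{t\}$ is not mapped to $t$. Both events have short witnesses, so one NP query checks the claim.

A *state* is an integer $t$ together with the correct labels of the maximal dyadic intervals in $[0,t)$. There is at most one state for each $t$. Unfolding the last interval of state $t>0$ gives state $t-1$. From state $t$, labelling $\{t\}$ and merging intervals with an NP oracle gives either state $t+1$ or a string with no preimage. There is no state $4^k$, because $C$ is not onto.

The states thus form one path starting from $t=0$, which we encode as the vertex $0$. Append a final vertex that records the last state and the string found, and leave all other vertices isolated. This is an instance of End-of-Line with oracle gates whose only solution contains the answer. Theorem 12 gives the reduction.

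For the last claim, take $k=2^{j-1}$. For large $j$, circuits with $j$ inputs and size at most $2^{j/2}$ have $k$-bit descriptions. Let $C$ map a description to its truth table. An FP$^{\mathrm{NP}}$ algorithm then computes, in time $2^{O(j)}$, a truth table outside the image of $C$. These tables define the required language. □
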